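# Resonance and the convergence threshold for systems of nonlinear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly two variational inequalities, each strongly monotone and Lipschitz in its own variable, can be coupled before the unrelaxed parallel resolvent iteration fails on some problem with the given constants. Each inequality and its step size determine a number $(1-\varepsilon_j)e^{\mathrm i\theta_j}$, assumed to lie in the open upper half of the unit disc. The classical bound for the coupling is $\varepsilon_1\varepsilon_2$. We prove that it is optimal exactly when $\theta_1=\theta_2$. For fixed angles, we compute the limit of the ratio of the true threshold to $\varepsilon_1\varepsilon_2$ as $\varepsilon_1,\varepsilon_2\to0$. It is finite exactly when the angles coincide or $e^{\mathrm i\theta_1},e^{\mathrm i\theta_2}$ are roots of unity of the same order. For $\varepsilon_1=\varepsilon_2=\varepsilon\to0$ and almost all angles, the threshold is at least of order $\varepsilon^{3/2}/\log^3(1/\varepsilon)$. In contrast, any semialgebraic, or o-minimally definable, sufficient condition certifies only $O(\varepsilon^2)$ for almost all angles.

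*Mathematics Subject Classification:* 49J40, 65K15, 47H05.

*Key words and phrases:* system of variational inequalities, resolvent operator, small-gain condition, resonance, o-minimal structure.

## 1. Introduction

An equilibrium between two interacting agents is often described by two variational inequalities which share their unknowns. Pang [10] studied decomposition methods for such problems, and Kassay and Kolumbán [5] studied their solvability. Cho, Fang, Huang and Hwang [2] gave a condition under which a parallel resolvent iteration and its Mann averages converge. Here we ask for the true limit of validity of that iteration.

Let $H_1,H_2$ be real Hilbert spaces, and let $A\subset H_1$ and $B\subset H_2$ be nonempty closed convex sets. Let $\varphi,\psi$ be proper convex lower semicontinuous functionals with effective domains in $A$ and $B$, respectively. Given $F:A\times B\to H_1$ and $G:A\times B\to H_2$, we seek $(a,b)\in A\times B$ such that

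$$
\begin{cases}
\langle F(a,b),x-a\rangle+\varphi(x)\ge\varphi(a), & x\in H_1,\\
\langle G(a,b),y-b\rangle+\psi(y)\ge\psi(b), & y\in H_2.
\end{cases}\tag{1.1}
$$

This covers both problems of [2]: take $A=H_1$ and $B=H_2$, or take the indicator functions of $A$ and $B$. We keep the hypotheses of [2]:

- $F(\cdot,b)$ is $r_1$-strongly monotone and $s_1$-Lipschitz, and $F(a,\cdot)$ is $\tau$-Lipschitz;
- $G(a,\cdot)$ is $r_2$-strongly monotone and $s_2$-Lipschitz, and $G(\cdot,b)$ is $\xi$-Lipschitz.

Throughout, $\tau,\xi>0$, $0<r_j<s_j$, $0<\rho<2r_1/s_1^2$ and $0<\beta<2r_2/s_2^2$. Write $J^\rho_\varphi=(I+\rho\partial\varphi)^{-1}$. We study the algorithm of [2] with all Mann weights equal to zero:

$$
a_{n+1}=J_\varphi^\rho[a_n-\rho F(a_n,b_n)],\qquad
b_{n+1}=J_\psi^\beta[b_n-\beta G(a_n,b_n)],\tag{1.2}
$$

where $(a_0,b_0)\in A\times B$. Put

$$
z_1=1-\rho r_1+\mathrm i\rho\sqrt{s_1^2-r_1^2},\qquad
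z_2=1-\beta r_2+\mathrm i\beta\sqrt{s_2^2-r_2^2}.
$$

Write $z_j=q_je^{\mathrm i\theta_j}$ and $\varepsilon_j=1-q_j$, so that $0<q_j<1$ and $0<\theta_j<\pi$.

The condition of [2] is $q_1+\beta\xi<1$ and $q_2+\rho\tau<1$. (The second inequality is printed there with $r_1$ for $r_2$.) After the best rescaling of one of the two norms, it becomes

$$
\gamma:=\rho\beta\tau\xi<\varepsilon_1\varepsilon_2.\tag{1.3}
$$

This is the familiar small-gain condition for block contractions [1]. A recent treatment of games through weighted contraction metrics is [13]. For linear feedback systems with *time-varying* perturbations, scaled small-gain tests are known to be necessary as well as sufficient [12].

The mappings in (1.1) do not vary with time, and we show that the angles $\theta_j$, which (1.3) ignores, then play a decisive role. Let $\gamma^*$ be the true threshold for $\gamma$, defined in Section 2. We prove the following.

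1. One has $\gamma^*=\varepsilon_1\varepsilon_2$ if and only if $\theta_1=\theta_2$. Otherwise (1.3) has an explicit improvement (Theorem 3.1).
2. For fixed angles and $\varepsilon_1,\varepsilon_2\to0$, the ratio $\gamma^*/(\varepsilon_1\varepsilon_2)$ tends to the bi-Lipschitz distortion of the correspondence $e^{\mathrm ik\theta_1}\mapsto e^{\mathrm ik\theta_2}$ (Theorem 3.2). This limit is finite on a dense set and infinite almost everywhere.
3. For $\varepsilon_1=\varepsilon_2=\varepsilon\to0$ and almost all angles, $\gamma^*$ exceeds $\varepsilon^2$ by a factor of at least $\varepsilon^{-1/2+o(1)}$ (Theorem 4.1).
4. For almost all angles, a sufficient condition given by a linear matrix inequality of fixed size with semialgebraic coefficients, or by a formula with radicals, exponentials and logarithms, gains only a bounded factor over (1.3) (Theorem 4.2).

To our knowledge, this threshold has not been studied before, but several of the ideas have precedents. Comparing an orbit with its time shifts, and using convexity in the comparison, goes back to Zames and Falb [16]. Matrix inequality tests for algorithms are developed in [9, 14]. Cycles on roots of unity were used for the heavy-ball method in [4], and Farey fractions enter the analysis of that method in [11]. Kozyakin [8] proved that absolute stability of switched linear systems is not a semialgebraic property. In Theorem 4.2 the iteration is autonomous, and the loss incurred by every definable criterion is quantified.

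Section 2 contains the definitions and lemmas. Section 3 compares the threshold with (1.3). Section 4 treats its order of growth and the consequences for explicit convergence conditions.

## 2. Preliminaries

Multiplying $(F,\varphi)$ by $\rho$ and $(G,\psi)$ by $\beta$, we may assume that

$$
\rho=\beta=1,\qquad r_j=1-\operatorname{Re}z_j,\qquad s_j=|1-z_j|.
$$

Every point of the open upper half disc occurs as $z_j$. Multiplying both $\psi$ and the inner product of $H_2$ by $c^2$ preserves (1.2) and replaces $(\tau,\xi)$ by $(\tau/c,c\xi)$. Thus only the triple $(z_1,z_2,\gamma)$ matters, and we may take $\tau=\xi=\delta:=\sqrt\gamma$.

**Definition 2.1.** A number $\gamma>0$ is *admissible* for $(z_1,z_2)$ if, for every system with these constants, every orbit of (1.2) converges strongly. The *threshold* $\gamma^*=\gamma^*(z_1,z_2)$ is the supremum of the admissible numbers.

Any positive number below an admissible one is admissible. The limit of an orbit is a fixed point of (1.2), and hence solves (1.1).

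For admissible $\gamma$ this solution is unique. Indeed, the scalar unconstrained system $F=r_1(a-b)-1$, $G=r_2(b-a)$ has no solution, so $\gamma<r_1r_2$. The difference of two solutions satisfies $r_1|\Delta a|\le\delta|\Delta b|$ and $r_2|\Delta b|\le\delta|\Delta a|$, and therefore vanishes.

**Definition 2.2.** For $\zeta,\zeta'$ on the open upper unit semicircle, let $L(\zeta,\zeta')\in(0,\infty]$ be the infimum of the numbers $L$ such that

$$
|\zeta^k-1|\le L|\zeta'^{\,k}-1|,\qquad k\ge1.
$$

The *distortion* of a pair is $D(\zeta_1,\zeta_2)=L(\zeta_1,\zeta_2)L(\zeta_2,\zeta_1)\ge1$.

**Lemma 2.1.** *The distortion $D(\zeta_1,\zeta_2)$ is finite if and only if $\zeta_1=\zeta_2$ or $\zeta_1,\zeta_2$ are roots of unity of the same order.*

*Proof.* Sufficiency is clear. If $D<\infty$, then $\zeta_1^k\mapsto\zeta_2^k$, $k\in\mathbb Z$, is a well-defined bi-Lipschitz group isomorphism. In particular, the orders agree. If they are infinite, the isomorphism extends to a continuous automorphism of the circle, which is the identity or conjugation. Both points have positive imaginary part, so $\zeta_1=\zeta_2$. □

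We shall use Kirszbraun's theorem [7]: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

**Lemma 2.2.** *If $D(\zeta_1,\zeta_2)<\infty$, then for all $z_1,z_2$,*

$$
\gamma^*(z_1,z_2)\le D(\zeta_1,\zeta_2)\,|\zeta_1-z_1|\,|\zeta_2-z_2|.
$$

*Proof.* Take $A=H_1=B=H_2=\mathbb C$ and $\varphi=\psi=0$. Extend the maps $h_1(\zeta_2^n)=\zeta_1^n$ and $h_2(\zeta_1^n)=\zeta_2^n$ to $\mathbb C$ with Lipschitz constants $L(\zeta_1,\zeta_2)$ and $L(\zeta_2,\zeta_1)$. Set

$$
F(a,b)=(1-z_1)a-(\zeta_1-z_1)h_1(b),\qquad
G(a,b)=(1-z_2)b-(\zeta_2-z_2)h_2(a).
$$

This system has the required constants $r_j,s_j$, and its coupling is the stated bound. The sequence $(\zeta_1^n,\zeta_2^n)$ is a nonconvergent orbit. □

For an orbit $x_n=(a_n,b_n)$, put $d_n=|a_{n+1}-a_n|^2+|b_{n+1}-b_n|^2$. Since resolvents are nonexpansive, the iteration map is $(1+\delta)$-Lipschitz. Hence $d_{n+1}\le(1+\delta)^2d_n$.

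**Lemma 2.3.** *Suppose that there is $C>0$ such that*

$$
\sum_{n=1}^Nd_n\le C(d_0+d_N),\qquad N\ge1,\tag{2.1}
$$

*for all orbits of all systems with constants $(z_1,z_2,\gamma)$. Then $\gamma$ is admissible.*

*Proof.* For a bounded orbit, (2.1) gives $\sum d_n<\infty$, so $d_N\to0$. Applying (2.1) to the orbit starting at $x_m$ yields $\sum_{n>m}d_n\le Cd_m$. Thus each tail of $\sum d_n$ is at most $C/(1+C)$ times the preceding one. Consequently,

$$
\sum_{n\ge0}\sqrt{d_n}\le C'\sqrt{d_0},\tag{2.2}
$$

where $C'\ge1$ depends only on $C$.

For an arbitrary orbit, choose $R>C'\sqrt{d_0}$. Add to $\varphi$ and $\psi$ the indicators of the closed balls of radius $R$ about $a_0$ and $b_0$. The new system has the same constants, and its orbit from $x_0$ is bounded and has the same first step. By (2.2), this orbit stays in the interiors of the two balls. A local minimizer of a convex function is global, so the added constraints affect none of the resolvent evaluations. The two orbits coincide, and (2.2) gives convergence. □

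The next lemma is the main step. From a failure of convergence it extracts the mean square distances between an orbit and its time shifts.

**Lemma 2.4.** *Suppose that $\gamma$ is not admissible. Then there are $\eta_1,\eta_2>0$ with $\eta_1\eta_2=\gamma$, and nonnegative sequences $P_k,T_k$ with $P_0=T_0=0$ and $P_1=T_1=1$, having the following properties. Here $W_k=\max_{l\le k}\max\{P_l,T_l\}$.*

(i) *$\varepsilon_1^2P_k\le\eta_1^2T_k$ for all $k$. In particular, $\eta_1\ge\varepsilon_1$.*

(ii) *$|P_{k+1}-2\cos\theta_1\,P_k+P_{k-1}-2|\le8\eta_1W_{k+1}$ for $k\ge1$.*

(iii) *$P_2\le4$. If $2q_1(\eta_1-\varepsilon_1)\le1$, then*

$$
\left|\tfrac12P_2-1-\cos\theta_1\right|\le\sqrt{2(\eta_1-\varepsilon_1)/q_1}.
$$

*The same statements hold with the indices $1,2$ of $\varepsilon,\eta,\theta,q$ and the letters $P,T$ interchanged.*

*Proof.* **Step 1: an invariant mean.** By Lemma 2.3, for each integer $j\ge1$ there are a system, an orbit and an integer $N_j$ such that

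$$
S_j:=\sum_{n=1}^{N_j}d_n^j>j\,(d_0^j+d_{N_j}^j).
$$

Consider real arrays $h=(h_n^j)_{n,j\ge1}$ satisfying $|h_n^j|\le C_hd_{n-1}^j$ for some constant $C_h$. Fix a free ultrafilter $\mathcal U$ on the positive integers and define

$$
M(h)=\lim_{j\to\mathcal U}\frac1{S_j}\sum_{n=1}^{N_j}h_n^j.
$$

This is a finite positive linear functional. The shifted array $(h_{n+1}^j)$ is of the same kind. It has the same mean, because the two sums differ by at most $C_h(d_0^j+d_{N_j}^j)$.

We now suppress $j$. For vector arrays bounded by a constant times $\sqrt{d_{n-1}}$, write $[X,X']=M(\langle X_n,X_n'\rangle)$ and $\|X\|^2=[X,X]$. This is a semi-inner product. By Lipschitz continuity, all the vector arrays below satisfy such a bound.

**Step 2: an energy estimate.** Write $q,\varepsilon,\theta$ for $q_1,\varepsilon_1,\theta_1$. For $n\ge1$, let

$$
u_n=a_{n-1}-F(a_{n-1},b_{n-1})-a_n\in\partial\varphi(a_n).
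$$

For a fixed lag $k\ge0$, define

$$
\begin{aligned}
X_n&=a_{n+k}-a_n, & X_n^+&=X_{n+1},\\
Y_n&=b_{n+k}-b_n, & U_n&=u_{n+k+1}-u_{n+1},\\
v_n&=X_n-F(a_{n+k},b_n)+F(a_n,b_n), &
w_n&=F(a_{n+k},b_n)-F(a_{n+k},b_{n+k}).
\end{aligned}
$$

Then

$$
X^++U=v+w.\tag{2.3}
$$

Put $p_k=\|X\|^2=\|X^+\|^2$, $t_k=\|Y\|^2$ and $m_k=\delta\sqrt{p_kt_k}$. Note that $p_1+t_1=1$. The hypotheses on $F$ and the monotonicity of $\partial\varphi$ give

$$
g_k:=q\cos\theta\,p_k-[v,X]\ge0,\qquad e_k:=[U,X^+]\ge0,
$$

$$
\|v\|^2\le q^2p_k-2g_k,\qquad \|w\|\le\delta\|Y\|.\tag{2.4}
$$

Pair (2.3) with $X^+$ and use $[v,X^+]\le\frac12(\|v\|^2/q+qp_k)$. This yields

$$
\varepsilon p_k+g_k/q+e_k\le m_k.\tag{2.5}
$$

In particular, $\varepsilon_1^2p_k\le\delta^2t_k$. Symmetrically, $\varepsilon_2^2t_k\le\delta^2p_k$. Hence $p_1,t_1>0$, and we may set

$$
P_k=\frac{p_k}{p_1},\qquad T_k=\frac{t_k}{t_1},\qquad
\eta_1=\delta\sqrt{\frac{t_1}{p_1}},\qquad
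\eta_2=\delta\sqrt{\frac{p_1}{t_1}}.
$$

This proves (i). Moreover, $m_k/p_1=\eta_1\sqrt{P_kT_k}\le\eta_1W_k$.

**Step 3: the recurrence.** For $n,l\ge1$, let

$$
R(n,l)=\varphi(a_l)-\varphi(a_n)-\langle u_n,a_l-a_n\rangle\ge0.
$$

We have $R(n,l)+R(l,n)=\langle u_n-u_l,a_n-a_l\rangle$. Therefore the means of $R(n,n+k)$ and $R(n+k,n)$ are defined and lie in $[0,e_k]$. For $k\ge1$, direct expansion gives

$$
\langle U_n,X_n\rangle
=R(n+k+1,n)+R(n+1,n+k)-R(n+k+1,n+k)-R(n+1,n).
$$

It follows that $-2e_1\le[U,X]\le e_{k+1}+e_{k-1}$. By (2.5),

$$
|[U,X]|\le2\max_{l\le k+1}m_l.
$$

Pairing (2.3) with $X$ gives

$$
[X^+,X]-\cos\theta\,p_k=-\varepsilon\cos\theta\,p_k-g_k+[w,X]-[U,X].
$$

By (2.4) and (2.5), the right side has absolute value at most $4\max_{l\le k+1}m_l$. Polarization and shift invariance give

$$
2[X^+,X]=p_{k+1}+p_{k-1}-2p_1.\tag{2.6}
$$

Dividing by $p_1$ proves (ii).

**Step 4: the first lag.** Take $k=1$ and put

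$$
c=\frac{[X^+,X]}{p_1},\qquad g=\frac{g_1}{p_1},\qquad
y=\frac{\|v-qX^+\|}{\sqrt{p_1}},\qquad \mu=\sqrt{2q(\eta_1-\varepsilon)}.
$$

By (2.6), $P_2=2+2c\le4$. By (2.3), $[v,X^+]\ge(1-\eta_1)p_1$, so (2.4) gives $y^2+2g\le\mu^2$. If $\mu\le1$, the definition of $g$ and the Cauchy–Schwarz inequality yield

$$
q|c-\cos\theta|\le g+y\le\tfrac12(\mu^2-y^2)+y\le\mu.
$$

This proves (iii). The statements for the second component follow in the same way, using the same mean. □

Put $\sigma_k(\theta)=|\sin(k\theta/2)|/\sin(\theta/2)$.

**Lemma 2.5.** *In the situation of Lemma 2.4, let $0<\omega\le\min_j\sin\theta_j$ and $C=64/\omega^3$. If $Ck\max\{\eta_1,\eta_2\}\le1$, then*

$$
\varepsilon_2^2\big(\sigma_k(\theta_2)^2-Ck\eta_2\big)
\le\eta_2^2\big(\sigma_k(\theta_1)^2+Ck\eta_1\big).\tag{2.7}
$$

*The same inequality holds with the indices $1,2$ interchanged.*

*Proof.* Let $E_k$ be the expression inside the absolute value in Lemma 2.4(ii). The sequence $\sigma_k(\theta_1)^2$ has the same initial values as $P_k$ and solves that recurrence with zero error. Hence

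$$
P_k-\sigma_k(\theta_1)^2=\sum_{l=1}^{k-1}\frac{\sin((k-l)\theta_1)}{\sin\theta_1}E_l,
\qquad
|P_k-\sigma_k(\theta_1)^2|\le\frac{8k\eta_1W_k}{\omega}.
$$

The analogous bound holds for $T_k$. Since $\sigma_l(\theta_j)\le2/\omega$, the restriction on $k$ gives $W_k\le4/\omega^2+W_k/2$. Thus $W_k\le8/\omega^2$, and

$$
|P_k-\sigma_k(\theta_1)^2|\le Ck\eta_1,\qquad
|T_k-\sigma_k(\theta_2)^2|\le Ck\eta_2.
$$

Now apply Lemma 2.4(i). □

The last lemma is needed only for the example in Theorem 4.1.

**Lemma 2.6.** *Let $0<\theta<\pi$ and $e^{\mathrm iN\theta}=1$, where $N\ge1$. Every unit quaternion is a product of $N$ unit quaternions with real part $\cos\theta$.*

*Proof.* Put $\theta'=\min\{\theta,\pi-\theta\}$. Then $N\ge3$, and $N\theta'$ is a positive multiple of $\pi$. Changing the signs of the factors if necessary, it suffices to prove the assertion with real part $\cos\theta'$.

Multiplication by such a factor moves a point of $S^3$ by the distance $\theta'$ in any chosen direction. The products of two factors form a conjugation-invariant set whose real parts fill $[\cos2\theta',1]$. Thus two steps from $1$ reach every point within distance $2\theta'$.

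By induction, $n\ge2$ steps reach every point within distance $n\theta'$. Indeed, a point at distance at least $\theta'$ can be moved back one step along a shortest geodesic. From any other point, one step ends within distance $2\theta'$ of $1$. Since $N\theta'\ge\pi$, the assertion follows. □

## 3. The threshold theorems

We first decide when the small-gain condition is optimal. No asymptotic assumption is needed.

**Theorem 3.1.** *For all $z_1,z_2$ in the open upper half disc,*

$$
\varepsilon_1\varepsilon_2\left(1+\frac{q_1q_2}{18}(\cos\theta_1-\cos\theta_2)^2\right)
\le\gamma^*\le\varepsilon_1|e^{\mathrm i\theta_1}-z_2|.\tag{3.1}
$$

*In particular, $\gamma^*=\varepsilon_1\varepsilon_2$ if and only if $\theta_1=\theta_2$.*

*Proof.* The upper bound is Lemma 2.2 with $\zeta_1=\zeta_2=e^{\mathrm i\theta_1}$.

For the lower bound, let $\gamma=K\varepsilon_1\varepsilon_2$ be inadmissible. Lemma 2.4(i) gives $1\le\eta_j/\varepsilon_j\le K$. We may assume $K\le3$, since the bracket in (3.1) is less than $3$. Then $2q_j(\eta_j-\varepsilon_j)\le1$, so Lemma 2.4(iii) applies to both components.

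Lemma 2.4(i) also gives $P_2\le K^2T_2$ and $T_2\le K^2P_2$. As $P_2,T_2\le4$,

$$
\tfrac12|P_2-T_2|\le2(1-K^{-2})\le2\sqrt{2(K-1)}.
$$

Combining these estimates, we obtain

$$
|\cos\theta_1-\cos\theta_2|
\le\sqrt{2(K-1)}\left(2+\sqrt{\frac{\varepsilon_1}{q_1}}+\sqrt{\frac{\varepsilon_2}{q_2}}\right)
\le\frac{3\sqrt{2(K-1)}}{\sqrt{q_1q_2}}.
$$

The last step uses $\sqrt{\varepsilon_1q_2}+\sqrt{q_1\varepsilon_2}\le1$. Squaring proves the lower bound. If $\theta_1=\theta_2$, the two bounds in (3.1) agree. □

Next we determine the exact gain over (1.3) as the contraction factors $q_j$ approach $1$.

**Theorem 3.2.** *Let $\zeta_1,\zeta_2$ lie on the open upper unit semicircle. Then*

$$
\liminf_{(z_1,z_2)\to(\zeta_1,\zeta_2)}\frac{\gamma^*(z_1,z_2)}{\varepsilon_1\varepsilon_2}\ge D(\zeta_1,\zeta_2),\tag{3.2}
$$

*and*

$$
\lim_{\varepsilon_1,\varepsilon_2\to0}
\frac{\gamma^*\big((1-\varepsilon_1)\zeta_1,(1-\varepsilon_2)\zeta_2\big)}{\varepsilon_1\varepsilon_2}
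=D(\zeta_1,\zeta_2).\tag{3.3}
$$

*The limit is finite exactly when $\zeta_1=\zeta_2$ or $\zeta_1,\zeta_2$ are roots of unity of the same order.*

*Proof.* Suppose that the left side of (3.2) is a finite number $K$. Choose parameters tending to $(\zeta_1,\zeta_2)$ and inadmissible couplings $\gamma$ such that $\gamma/(\varepsilon_1\varepsilon_2)\to K$.

The two ratios $\eta_j/\varepsilon_j$ of Lemma 2.4 are at least $1$, and their product tends to $K$. Along a subsequence they converge to numbers $K_1,K_2$ with $K_1K_2=K$. In particular, $\eta_j\to0$.

Write $\zeta_j=e^{\mathrm i\vartheta_j}$. For each fixed $k$, Lemma 2.5 eventually applies, with a fixed $\omega$. Passing to the limit gives

$$
\sigma_k(\vartheta_1)\le K_1\sigma_k(\vartheta_2),\qquad
\sigma_k(\vartheta_2)\le K_2\sigma_k(\vartheta_1).
$$

Since $\sigma_k(\vartheta_j)=|\zeta_j^k-1|/|\zeta_j-1|$, it follows that $D(\zeta_1,\zeta_2)\le K_1K_2=K$. This proves (3.2).

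When $D$ is finite, Lemma 2.2 supplies the matching upper bound in (3.3). The last assertion is Lemma 2.1. □

For example, for the angles $2\pi/5$ and $4\pi/5$ the limit is $(3+\sqrt5)/2$. If one angle is moved to an irrational multiple of $\pi$, however close, the limit becomes infinite.

In terms of the original constants, we obtain the following dichotomy.

**Corollary 3.3.** *Fix $0<r_j<s_j$, and let $\rho\uparrow2r_1/s_1^2$ and $\beta\uparrow2r_2/s_2^2$. The ratio $\gamma^*/(\varepsilon_1\varepsilon_2)$ stays bounded if $r_1/s_1=r_2/s_2$, or if*

$$
\frac{r_1}{s_1}=\sin\frac{\pi l_1}{N},\qquad
\frac{r_2}{s_2}=\sin\frac{\pi l_2}{N}
$$

*for integers $0<l_1,l_2<N/2$, both coprime to $N$. In all other cases it tends to infinity.*

*Proof.* Let $\zeta_j=e^{\mathrm i\vartheta_j}$, where $\vartheta_j=2\arcsin(r_j/s_j)$. With $t=\rho s_1^2/(2r_1)$, we have $z_1=1-t+t\zeta_1$. Hence

$$
|\zeta_1-z_1|=(1-t)|1-\zeta_1|,\qquad 1-q_1^2=t(1-t)|1-\zeta_1|^2.
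$$

Thus $|\zeta_1-z_1|/\varepsilon_1\to s_1/r_1$, and likewise for the second component. Apply (3.2) and Lemmas 2.1 and 2.2. □

## 4. Growth of the threshold and explicit convergence conditions

For fixed angles, write

$$
\gamma^*(\varepsilon)=\gamma^*\big((1-\varepsilon)e^{\mathrm i\theta_1},(1-\varepsilon)e^{\mathrm i\theta_2}\big).
$$

The notation $\lesssim$, $\gtrsim$, $\asymp$ refers to sufficiently small $\varepsilon$, with constants depending on the angles. Theorem 3.1 gives $\varepsilon^2\le\gamma^*(\varepsilon)\lesssim\varepsilon$.

**Theorem 4.1.** (i) *For almost every $(\theta_1,\theta_2)\in(0,\pi)^2$,*

$$
\gamma^*(\varepsilon)\gtrsim\frac{\varepsilon^{3/2}}{\log^3(1/\varepsilon)}.
$$

(ii) *Suppose that $e^{\mathrm i\theta_1},e^{\mathrm i\theta_2}$ have finite orders $N_1\le N_2$. Then*

$$
\begin{cases}
\gamma^*(\varepsilon)\asymp\varepsilon^2, & N_1=N_2,\\
\gamma^*(\varepsilon)\asymp\varepsilon^{3/2}, & N_1<N_2\text{ and }N_1\mid N_2,\\
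\gamma^*(\varepsilon)\gtrsim\varepsilon^{4/3}, & N_1\nmid N_2.
\end{cases}
$$

*Proof.* **Part (i).** Let $\operatorname{dist}(x)$ denote the distance from $x$ to $\mathbb Z$, and put $x_j=\theta_j/(2\pi)$. For irrational $x_1$, its continued fraction denominators $n_l$ satisfy [6]

$$
\operatorname{dist}(n_lx_1)<1/n_{l+1},\qquad n_l\ge2^{(l-1)/2}.
$$

The set of $x_2\in[0,1]$ with $\operatorname{dist}(n_lx_2)<l^{-2}$ has measure at most $2l^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, almost every pair satisfies $\operatorname{dist}(n_lx_2)\ge l^{-2}$ for all large $l$, together with the symmetric property. Fix such a pair.

Let $\gamma$ be inadmissible. We may assume $\gamma\le\varepsilon^{3/2}$, so that $\varepsilon\le\eta_j\le\varepsilon^{1/2}$. Put $\ell=\log(1/\varepsilon)$, and choose $k=n_l$ with

$$
n_l\le\eta_1^{-1/3}<n_{l+1}.
$$

Then $l\to\infty$ as $\varepsilon\to0$, while $l\lesssim\ell$. Moreover,

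$$
k\eta_j\le\varepsilon^{1/6},\qquad
\sigma_k(\theta_1)^2+k\eta_1\lesssim\eta_1^{2/3},\qquad
\sigma_k(\theta_2)^2\gtrsim\ell^{-4}.
$$

By (2.7), $\varepsilon^2\ell^{-4}\lesssim\eta_2^2\eta_1^{2/3}$. Multiplying by the symmetric inequality gives $\varepsilon^4\ell^{-8}\lesssim\gamma^{8/3}$, which proves (i).

**Lower bounds in (ii).** The case $N_1=N_2$ is contained in Theorem 3.2. Suppose $N_1<N_2$, and let $\gamma$ be inadmissible. We may assume $\gamma\le\varepsilon^{4/3}$, so that $\eta_j\le\varepsilon^{1/3}$.

For $k=N_1$, we have $\sigma_k(\theta_1)=0<\sigma_k(\theta_2)$. Thus (2.7) gives

$$
\varepsilon^2\lesssim\eta_2^2\eta_1=\gamma\eta_2\le\gamma^2/\varepsilon,
$$

and $\gamma\gtrsim\varepsilon^{3/2}$. If $N_1\nmid N_2$, the lag $k=N_2$ gives in addition $\varepsilon^2\lesssim\gamma\eta_1$. Multiplying this by $\varepsilon^2\lesssim\gamma\eta_2$ gives $\varepsilon^4\lesssim\gamma^3$.

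**Upper bound in (ii).** Let $N_2=mN_1$ with $m\ge2$, and write $\zeta_j=e^{\mathrm i\theta_j}$. We construct an orbit whose first component is close to a regular $N_1$-gon but has period $N_2$.

By Lemma 2.6, there is an $N_1$-periodic sequence of unit quaternions $g_n$ with

$$
\operatorname{Re}g_n=\cos\theta_1,\qquad g_{N_1-1}\cdots g_0=e^{2\pi\mathrm i/m}.
$$

Let $\lambda=c\sqrt\varepsilon$, where $c>0$ will be fixed below. Writing $\mathbb H$ for the quaternions, take

$$
H_1=\mathbb C\times\mathbb H,\qquad A=\mathbb C\times\{w:|w|\le\lambda\},\qquad B=H_2=\mathbb C.
$$

Define $w_0=\lambda$, $w_{n+1}=g_nw_n$, $a_n=(\zeta_1^n,w_n)$ and $b_n=\zeta_2^n$. Both $a_n$ and $b_n$ have exact period $N_2$. Distinct points $a_n$ are at distance $\gtrsim\lambda$, and distinct points $b_n$ are at distance $\gtrsim1$.

Write $r=1-\operatorname{Re}z_1$, $s=|1-z_1|$, $\nu=(s+r)/2$ and $\mu=(s-r)/2$. As $\varepsilon\to0$, the numbers $s$ and $\mu$ have positive limits. For $y\in\mathbb C$, let $\zeta_1^n$ be a nearest vertex of the polygon, and put

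$$
h(y)=\min\left\{1,\frac{|y-\zeta_1^n|}{\sin(\pi/N_1)}\right\},\qquad
S(y)=(1-h(y)^2)\big(1-(1-\varepsilon)g_n\big)+h(y)^2\nu.
$$

Where the nearest vertex is not unique, $h=1$. Hence $S$ is well defined and Lipschitz, with $|S'(y)Y|\le C_0h(y)|Y|$ almost everywhere. The constant $C_0$ is independent of $\varepsilon$. Set

$$
\kappa=(1-\varepsilon)(1-z_1)+\varepsilon\nu,\qquad F_0(y,w)=(\kappa y,S(y)w).
$$

The quaternion $1-(1-\varepsilon)g_n$ has real part $r$ and modulus $s$. Therefore

$$
\operatorname{Re}\kappa=r+\mu\varepsilon,\quad |\kappa|\le s-\mu\varepsilon,\qquad
\operatorname{Re}S=r+\mu h^2,\quad |S|\le s-\mu h^2.
$$

For $V=(Y,Z)\in H_1$, we obtain almost everywhere on $A$

$$
\begin{aligned}
\langle F_0'V,V\rangle&\ge r|V|^2+\mu(\varepsilon|Y|^2+h^2|Z|^2)-C_0\lambda h|Y||Z|,\\
|F_0'V|^2&\le s^2|V|^2-s\mu(\varepsilon|Y|^2+h^2|Z|^2)+2sC_0\lambda h|Y||Z|+C_0^2\lambda^2|Y|^2.
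\end{aligned}
$$

Choose $c$ small and independent of $\varepsilon$. Then the right sides are, respectively, at least $r|V|^2$ and at most $s^2|V|^2$. Since $F_0$ is Lipschitz and $A$ is convex with nonempty interior, $F_0$ is $r$-strongly monotone and $s$-Lipschitz on $A$.

We have

$$
a_n-F_0(a_n)=\big((1-\kappa)\zeta_1^n,(1-\varepsilon)w_{n+1}\big)=a_{n+1}+O(\varepsilon).
$$

Consequently, the maps

$$
h_1(b_n)=a_{n+1}-a_n+F_0(a_n),\qquad h_2(a_n)=\varepsilon\zeta_2^{n+1}
$$

are well defined, with Lipschitz constants $O(\varepsilon)$ and $O(\sqrt\varepsilon)$, respectively. Extend them by Kirszbraun's theorem, and put

$$
F(a,b)=F_0(a)-h_1(b),\qquad G(a,b)=(1-z_2)b-h_2(a).
$$

Take $\varphi$ to be the indicator of $A$ and $\psi=0$. Then $(a_n,b_n)$ is a nonconstant periodic orbit of (1.2), with coupling $O(\varepsilon^{3/2})$. □

Finally, we ask whether (1.3) can be replaced by a substantially better formula.

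Call a set *definable* if it is definable in some o-minimal expansion of the real field [3]. By the Tarski–Seidenberg theorem, this includes the set of parameters for which a linear matrix inequality of fixed size, with semialgebraic coefficients, is feasible. By Wilkie's theorem [15], it also includes conditions formed from arithmetic operations, radicals, real exponentials and logarithms, with quantifiers over finitely many auxiliary real numbers.

The triple $(z_1,z_2,\gamma)$ depends semialgebraically on the original constants. Hence a definable sufficient condition on those constants gives a definable set of admissible triples.

**Theorem 4.2.** *Let $\mathcal S$ be a definable set of triples $(z_1,z_2,\gamma)$ such that $\gamma$ is admissible for $(z_1,z_2)$. For almost every $(\theta_1,\theta_2)$ there is $C<\infty$ such that, for all $0<\varepsilon_1,\varepsilon_2<1$,*

$$
\big((1-\varepsilon_1)e^{\mathrm i\theta_1},(1-\varepsilon_2)e^{\mathrm i\theta_2},\gamma\big)\in\mathcal S
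\quad\Longrightarrow\quad \gamma\le C\varepsilon_1\varepsilon_2.\tag{4.1}
$$

*Thus, for almost all angles and $\varepsilon_1=\varepsilon_2=\varepsilon\to0$, the condition $\mathcal S$ falls short of the threshold by a factor $\gtrsim\varepsilon^{-1/2}\log^{-3}(1/\varepsilon)$. In particular, no definable condition characterizes admissibility.*

*Proof.* Let $E\subset(-1,1)^2$ be the set of pairs $(\cos\theta_1,\cos\theta_2)$ for which no finite $C$ satisfies (4.1). Since $e^{\mathrm i\theta}=\cos\theta+\mathrm i\sqrt{1-\cos^2\theta}$ for $0<\theta<\pi$, the set $E$ is definable.

By Lemmas 2.1 and 2.2, $E$ omits every pair arising from

$$
(\theta_1,\theta_2)=(2\pi l_1/N,\,2\pi l_2/N),\qquad N\text{ prime},\quad 0<l_1,l_2<N/2.
$$

These pairs are dense, so $E$ has empty interior. By cell decomposition [3, Chapter 3], a definable planar set with empty interior is a finite union of points, vertical intervals and graphs of continuous functions. Hence $E$ has measure zero, as does the corresponding set of angles. This proves (4.1).

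The second assertion follows from Theorem 4.1(i). The third follows by applying the second to the set of all admissible triples, if that set were definable. □

**Remark 4.3.** All the lower bounds for $\gamma^*$ hold for both problems of [2], in arbitrary Hilbert spaces. The upper bounds used in Section 3 and Theorem 4.2 come from unconstrained systems on $\mathbb C\times\mathbb C$. Only the upper bound $O(\varepsilon^{3/2})$ in Theorem 4.1 uses a mapping defined on a proper convex subset, as in the second problem of [2].

Since zero weights are allowed in [2], Theorem 4.2 also restricts every definable condition that guarantees convergence for all the Mann sequences considered there. We have not extended the lower bounds to nonzero Mann weights. We also leave open the exact order of $\gamma^*(\varepsilon)$ for almost all angles, which lies between $\varepsilon^{3/2}\log^{-3}(1/\varepsilon)$ and $\varepsilon$, and its exact order in the last case of Theorem 4.1(ii).
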